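# Optimal Ranking Recovery under Interactive Local Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study *private ranking recovery* in the local model: each of $n$ users holds a real value, and a data collector must sort the users after an $\epsilon$-differentially private conversation with them. Earlier work evaluated particular additive noise mechanisms. We determine the best trade-off over *all* protocols, with unlimited interaction. For i.i.d. continuous data, the minimum probability of error is $\Theta(\min\{1,n^2\epsilon e^{-\epsilon}\})$ for all $n\ge2$ and $\epsilon\ge1$. We also find the exact constant as $n$ grows: at $\epsilon=2\ln n+\ln\log_2n+c$, the optimal probability of correct recovery tends to $\exp(-e^{-c})$. The optimum is attained by a protocol in which users may bluff and later retract, and which does not need to know the (bounded) data density. By comparison, the best error with one message per user is $\Theta(\min\{1,n^{3/2}e^{-\epsilon/2}\})$, and a trusted curator achieves $n^2e^{-\epsilon}$. Sorting therefore separates all three models.

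## 1 Introduction

Auctions, admissions and recommender systems often need only the order of a set of confidential numbers. If the owners of these numbers do not trust the party that sorts them, each owner must randomize whatever they disclose, and the recovered order may be wrong.

Anonymous (n.d.) formalized this as the *private ranking recovery* problem and asked which mechanisms privatize the data while preserving its ranking with high probability. That work computed the low-noise error of the Gaussian, Laplace and generalized normal mechanisms, and found that it depends strongly on the mechanism. It gave no bound valid for all mechanisms.

Ranking also has a feature that noise addition cannot exploit. A user needs to be precise only if another user has a nearby value, and this can be discovered only through interaction. We are thus led to the following question: *What is the smallest probability of error that any conversation with the users can achieve at a given level of privacy?*

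### 1.1 Related Work

Jeong et al. (2020; 2021) studied permutation recovery under Gaussian noise. The closest work to ours is Anonymous (n.d.), whose utility function and adjacency relation we adopt. Under $\epsilon$-*differential privacy* (DP) (Dwork et al., 2006), it obtains a first-order error proportional to $n^2\epsilon^{-1/p}$ for generalized normal noise of shape $p\le1$, and then tunes $p$. Private rank aggregation (Hay et al., 2017; Alabi et al., 2021) is a different problem, in which each user holds an entire ranking.

When each user holds one bit, Kairouz et al. (2014) proved that randomized response (Warner, 1965) is optimal among all interactive protocols. They expected this to fail for larger inputs. Joseph et al. (2019; 2020) constructed problems for which querying users repeatedly reduces the sample complexity, and showed that such gains require protocols that beat privacy composition. We identify the optimal fully interactive performance for a standard task on real-valued inputs.

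Our protocol builds on two known ideas. The first is *gradual release* (Koufogiannis et al., 2016), developed for randomized response by Pan (2024): an answer can be sharpened at a total privacy cost equal to that of the last answer. Our audits are steps of this kind. The second is comparison by bisection. Feigenbaum et al. (2009) showed that its average privacy-approximation ratio, a measure for deterministic protocols, is linear in the input length. Our logarithmic factor has the same geometric origin. Vaishampayan (2017) studied the optimality of bisection in terms of communication. Our converse starts from the standard fact that independent inputs remain independent given a transcript, as does that of Kairouz et al. (2014).

### 1.2 Contributions and Paper Organization

First, in Section 2, we formulate the problem for arbitrary interactive protocols. The trade-off turns out to be governed by
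$$L=\log_2\frac{e^{\epsilon}}{n},\qquad \lambda=n(n-1)e^{-\epsilon}L. \tag{1}$$

Second, in Section 3, we construct an $\epsilon$-DP protocol with error at most $1-e^{-\lambda}+O(\lambda/\sqrt L)$ (Theorem 3.4). The same protocol works for every bounded density.

Third, in Section 4.1, we prove that every $\epsilon$-DP local protocol has error at least $1-e^{-(1-2/n)\lambda}-O(\lambda\ln L/L)$ (Theorem 4.5). Section 4.2 combines the two bounds into the optimal trade-off.

Finally, in Section 4.3, we give two elementary benchmarks, which are included in Table 1. As $n\to\infty$, reliable recovery requires $e^\epsilon\gg n^3$ with one message per user. With interaction it is possible exactly when $e^\epsilon\gg n^2\ln n$, and with a trusted curator $e^\epsilon\gg n^2$ suffices.

Table 1: Probability of error for uniform data, in the regime where it is small. The first two rows are first-order terms from Anonymous (n.d.).

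| Mechanism | $P_e$ |
|---|---|
| Laplace noise | $\propto n^2/\epsilon$ |
| Generalized normal noise, fixed $p\le1$ | $\propto n^2/\epsilon^{1/p}$ |
| Best protocol with one message per user | $\Theta(n^{3/2}e^{-\epsilon/2})$ |
| **Best local protocol** ($n\to\infty$) | $(1+o(1))\,n^2e^{-\epsilon}\log_2(e^\epsilon/n)$ |
| Trusted curator | $\le n^2e^{-\epsilon}$ |

### 1.3 Notation

Vectors are in boldface, and $[a:b]=\{a,\dots,b\}$. The permutation that sorts $\mathbf x$ is $\pi_{\mathbf x}$, with ties broken by index, and $X_{k:n}$ is the $k$-th order statistic. We write $\mathbb E[Y;\mathcal E]$ for $\mathbb E[Y\mathbb 1_{\mathcal E}]$. For a density $f$, we let $F(S)=\int_Sf$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute, except in Section 3 and Appendix A, where they may depend on an upper bound $M$ on $f$. Throughout, $L_0$ is a sufficiently large absolute constant.

## 2 Problem Formulation

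There are $n\ge2$ users. User $i$ holds $X_i\in[0,1]$, and the $X_i$ are i.i.d.

**Definition 2.1.** A *local protocol* runs for finitely many steps on a public board, which initially holds public randomness. At each step the board determines a user. This user posts a message, from any standard Borel space, that is a function of the board, its value and its private randomness. The final board $T$ is the *transcript*.

Users may speak many times and may remember their earlier coin tosses. Adding independent noise to each value is a special case.

**Utility Function.** The collector applies a decoder $\phi$. We let $P_e=\Pr(\phi(T)\ne\pi_{\mathbf X})$ and $P_c=1-P_e$.

**Privacy Metric.** The constraint applies to the whole transcript and to all inputs.

**Definition 2.2.** A protocol is $\epsilon$-DP if $\Pr(T\in\mathcal S\mid\mathbf x)\le e^\epsilon\Pr(T\in\mathcal S\mid\tilde{\mathbf x})$ for all events $\mathcal S$ and all $\mathbf x,\tilde{\mathbf x}\in[0,1]^n$ that differ in one entry.

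Our goal is to characterize $P_e^\star(n,\epsilon)$, the infimum of $P_e$ over all $\epsilon$-DP local protocols and all decoders when $X_i\sim\mathrm{Unif}(0,1)$. It is non-increasing in $\epsilon$.

*Remark 2.3.* The infimum is the same for every continuous distribution. Indeed, users can apply its distribution function or its quantile function to their values, and both maps preserve the ranking almost surely.

## 3 Accuracy of Ranking Recovery

In Section 3.1 we describe a way to question a user repeatedly without composition loss. In Section 3.2 we use it to sort, and in Section 3.3 we bound the error. We set $\kappa=1/(e^\epsilon-1)$.

### 3.1 Retractable Claims

**Definition 3.1.** Each user has a public state $(S,\theta)$, consisting of an interval $S$, its *claim*, and a number $\theta$, its *reserve*.

- To *start*, a user privately becomes a *bluffer* with probability $\theta_0/(1+\theta_0)$, and is otherwise *truthful*. Its state is $([0,1],\theta_0)$.
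- In a *move*, the board specifies pairs $(S_c,\theta_c)$, where the $S_c$ partition $S$ and the $\theta_c\ge0$ sum to $\theta$. A truthful user posts the $c$ for which $S_c$ contains its value. A bluffer posts $c$ with probability $\theta_c/\theta$. The state becomes $(S_c,\theta_c)$.
- An *audit to $\theta'\le\theta$* is the move with pairs $(S,\theta')$ and $(\emptyset,\theta-\theta')$. A user who posts the second pair *retracts*, and may start again with fresh coins.

**Lemma 3.2.** *(a) A protocol made of these operations is $\epsilon$-DP if all final reserves are always at least $\kappa$.*

*(b) Let the data have density $f$, and condition on the board at a time before any restart. Then the users are independent. A user in state $(S,\theta)$ is a bluffer with probability $\theta/(F(S)+\theta)$, in which case its value has density $f$. In its next move it posts $c$ with probability $(F(S_c)+\theta_c)/(F(S)+\theta)$.*

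*Proof.* Fix a board $t$ and a user with value $x$ and state $(S,\theta)$. Consider the probability that this user gives the answers recorded since its last start. By induction on the moves, the truthful case contributes $\mathbb 1_S(x)/(1+\theta_0)$ and the bluffing case contributes $\theta/(1+\theta_0)$. Part (b) follows from Bayes' rule.

A run that ended in a retraction has $S=\emptyset$, so it contributes a factor independent of $x$. Hence, for some function $c(t)$,
$$\Pr(T=t\mid\mathbf x)=c(t)\prod_{i=1}^n\big(\mathbb 1_{S_i}(x_i)+\theta_i\big).$$
Changing one value changes this by a factor of at most $1+1/\kappa=e^\epsilon$. □

### 3.2 The Protocol

The *cells of level $d$* are the $n2^d$ consecutive intervals of length $\ell_d=2^{-d}/n$ that partition $[0,1]$. Assume $L\ge L_0$. Let $m$ be the smallest integer with $4^mn\kappa\ge\sqrt L$, and let $\theta_0=n2^m\kappa$. Since $2^{-L}\le n\kappa\le2^{1-L}$, we have
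$$4^mn\kappa=\Theta(\sqrt L),\qquad 2m=L+O(\ln L),\qquad\theta_0\le1. \tag{2}$$

**Phase 1 (separation).** Every user starts and names a cell of level $0$, each cell being given reserve $2^m\kappa$. Then, for $d=0,1,\dots$, we treat the level-$d$ cells that have more than one claimant. If a claimant of such a cell has reserve below $4\kappa$, the protocol *aborts*. Otherwise each claimant names a half of its cell, as follows.

- If there are at least three claimants, each divides its reserve equally between the halves.
- If there are two, one of them *leads* and divides its reserve equally. The other then *follows*: it gives $2\kappa$ to the half that the leader did not name, and the rest to the half that the leader named. The user with the smaller index leads first, and the roles alternate from level to level.

A user who is alone in its cell stops. The user and its cell are called *deep* if the level of that cell is at least $\log_2L$.

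**Phase 2 (audits).** Every user is audited to $2\kappa$. Those who retract start again and name a cell of level $m$, each cell being given reserve $\kappa$. A user who has not retracted is *hit* if its claim contains the cell named by a restarted user.

Next, every deep user who has neither retracted nor been hit is audited to $\kappa$. Those who retract start again in the same way, and may hit further users.

**Phase 3 (insertion).** Every hit user with reserve $2\kappa$ splits its claim at the midpoint of a cell that hit it, with reserve $\kappa$ on each side. The collector sorts the users by the midpoints of their final claims.

The reason for this design is that a user does not know in advance how deep it will have to go, so it needs a large initial reserve. The audits remove the unused part. Following the leader makes the reserves of a pair halve only once every two levels, which keeps retractions rare enough to be repaired.

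### 3.3 Error Analysis

Let $(S_i,\theta_i)$ be the state of user $i$ after Phase 1. Let $\kappa_i=\kappa$ if $i$ is deep and $\kappa_i=2\kappa$ otherwise. Define
$$y_i=\frac{\kappa_i}{F(S_i)+\theta_i},$$
with $y_i=0$ if the protocol aborts. Reserves in Phase 1 are always at least $2\kappa$, so $y_i\le1$. We write $R=n^2\kappa\sqrt L=\Theta(\lambda/\sqrt L)$. The next lemma is proved in Appendix A.

**Lemma 3.3.** *If $f\le M$, then $\Pr(\mathrm{abort})=O(R)$, $\ \mathbb E\sum_iy_i\le\lambda+O(R)$, and $\mathbb E\sum_iy_i^2=O(R)$.*

This lemma leads to our first main result.

**Theorem 3.4.** *Let $n\ge2$ and $L\ge L_0$. The protocol of Section 3.2 is $\epsilon$-DP and, for i.i.d. data with any density $f\le M$,*
$$P_e\le1-e^{-\lambda}+O\big(\lambda/\sqrt L\big).$$

*Proof.* Privacy follows from Lemma 3.2(a).

Let $\mathcal A$ be the set of users who bluff in their first run. It is independent of $\mathbf X$, and $\mathbb E|\mathcal A|\le n\theta_0$. After Phase 1 we draw the audit coins in advance: each $i\in\mathcal A$ draws $U_i\sim\mathrm{Unif}(0,\theta_i)$, and retracts in an audit to $\theta'$ if and only if $U_i>\theta'$. Let
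$$\mathcal A'=\{i\in\mathcal A:U_i\le2\kappa\},\qquad\mathcal A''=\{i\in\mathcal A:U_i\le\kappa_i\},$$
with both sets empty after an abort. By Lemma 3.2(b), given the Phase 1 board $t$, the events $\{i\in\mathcal A''\}$ are independent with probabilities $y_i$. Moreover, $\Pr(i\in\mathcal A'\mid t)\le2y_i$.

Each of the following events has probability $O(R)$.

1. *Two users in $\mathcal A$ have values in the same level-$0$ cell.* The probability is at most $Mn\theta_0^2$, and $n\theta_0^2=n^2\kappa\cdot4^mn\kappa=O(R)$.
2. *A user in $\mathcal A$ and another user have values in the same level-$m$ cell.* The probability is at most $n\theta_0\cdot nM\ell_m=Mn^2\kappa$.
3. *A restarted user bluffs again.* The probability is at most $n\theta_0^2$.
4. *A user in $\mathcal A'$ has its value in a deep cell $S_j$.* These cells have total length at most $1/L$, so the probability is at most $(2M/L)\,\mathbb E\sum_iy_i=O(n^2\kappa)$.
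5. *$X_j\in S_i$ for some $i\in\mathcal A'$ and $j\in\mathcal A\setminus\{i\}$.* Given $t$, the probability is at most $\sum_i2y_iF(S_i)\,\mathbb E[|\mathcal A|\mid t]\le4n\kappa\,\mathbb E[|\mathcal A|\mid t]$. Its average is at most $4n^2\kappa$.

Suppose that there is no abort, that $\mathcal A''=\emptyset$, and that none of these events occurs. We show that the output is correct.

Bluffers outside $\mathcal A'$ retract in the first audit. A user in $\mathcal A'$ is deep, because $\mathcal A''=\emptyset$. Since events 3 and 5 fail, it is not hit after the first audit. It is therefore audited again, and it retracts. Hence every final claim contains its owner's value.

Since event 1 fails, nobody is hit twice. Since event 4 fails, no deep user is hit by a user who restarted after the second audit. Thus every hit user has reserve $2\kappa$ and moves in Phase 3.

Two users who never retracted have disjoint claims, and so do two restarted users. Such pairs are ordered correctly. Now let $i$ be a restarted user with cell $C$, and let $j$ be a user who never retracted. Since event 2 fails, $X_j\notin C$. Any two cells are nested or disjoint, so either $S_j\cap C=\emptyset$ or $C\subsetneq S_j$. The first case is clear. In the second, the final claim of $j$ lies on the same side of the midpoint of $C$ as $X_j$ does. As $X_i\in C$ and $X_j\notin C$, the pair is again ordered correctly.

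Using $\prod_i(1-y_i)\ge e^{-\sum_iy_i}-\sum_iy_i^2$, Jensen's inequality and Lemma 3.3, we conclude that
$$P_c\ge\mathbb E\prod_i(1-y_i)-O(R)\ge e^{-\lambda}-O(R).\qquad\square$$

*Remark 3.5.* The protocol uses $O(L)$ rounds and $O(\epsilon)$ bits per user. Neither the protocol nor the leading term of the bound depends on $f$, whereas the first-order error of additive noise is proportional to $\|f\|_2^2$ (Anonymous, n.d., Proposition 3.14). Being $\epsilon$-DP, the protocol also satisfies $(\alpha,\epsilon)$-Rényi DP for every $\alpha$ (Mironov, 2017).

## 4 Privacy and Utility Trade-off

We now show that no local protocol does essentially better. In this section the data are uniform.

### 4.1 A Converse for All Local Protocols

The following lemma (proof in Appendix B) is all that we use about the protocol.

**Lemma 4.1.** *Given almost any transcript $t$ of an $\epsilon$-DP local protocol, the $X_i$ are independent. Their densities satisfy $\eta_i\le p_i\le e^\epsilon\eta_i$ almost everywhere on $[0,1]$, for some numbers $\eta_i=\eta_i(t)>0$.*

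Given $t$, let $Y_1,\dots,Y_n$ be the values listed in the order declared by the decoder, and index $p_k$ and $\eta_k$ accordingly. Define
$$s=\Pr(Y_1<\dots<Y_n\mid t),\qquad q_k=\Pr(Y_k>Y_{k+1}\mid t),\qquad Q=\sum_{k=1}^{n-1}q_k.$$
Then $P_c=\mathbb E[s]$.

**Lemma 4.2.** $Q\le\ln(1/s)$.

*Proof.* Given $t$, the function $x\mapsto\Pr(Y_1<\dots<Y_{k-1}<x)$ is non-decreasing, and $x\mapsto\Pr(Y_{k+1}>x)$ is non-increasing. Chebyshev's association inequality, applied to $Y_k$, gives
$$\Pr(Y_1<\dots<Y_{k+1})\le(1-q_k)\Pr(Y_1<\dots<Y_k).$$
Hence $s\le\prod_k(1-q_k)\le e^{-Q}$. □

Resolving a small gap forces a tall posterior density, hence a large $\eta_k$, hence a large $Q$. To quantify this, set
$$\gamma=\frac1L,\qquad\rho=\frac{\gamma^3}n,\qquad g(u)=\frac{e^{-\epsilon}}{u\ln2}\,\mathbb 1_{\{L^5e^{-\epsilon}\le u\le\rho\}}.$$
For $L\ge L_0$,
$$0\le g\le2\gamma^5,\qquad J:=\int g=e^{-\epsilon}(L-8\log_2L),\qquad n(n-1)J\le\lambda. \tag{3}$$
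With the conventions $x_0=0$ and $x_{n+1}=1$, define
$$G(\mathbf x)=\sum_{k=1}^{n-1}g(x_{k+1}-x_k)\,(1-x_{k+2}+x_{k-1}).$$
Let $Z=G(X_{1:n},\dots,X_{n:n})$. The law of $Z$ does not depend on the protocol, and $Z=G(\mathbf Y)$ whenever the decoder is correct.

The next lemma is the main step of the converse (proof in Appendix C). The one after it is a computation with uniform spacings (proof in Appendix D). Both assume $L\ge L_0$.

**Lemma 4.3.** *There is a function $W\ge0$ of $\mathbf X$, with $\mathbb E[W]\le17\gamma\lambda$, such that for almost every $t$,*
$$\mathbb E[G(\mathbf Y)\mid t]\le(1+O(\gamma))\,Q+\mathbb E[W\mid t].$$

**Lemma 4.4.** *If $n\ge3$ and $\lambda\le L$, then $\mu=\mathbb E[Z]$ satisfies $(1-2/n)\lambda-O(\gamma\lambda\ln L)\le\mu\le\lambda$, and $\mathrm{Var}(Z)=O(\gamma^2\lambda)$.*

We can now prove our second main result.

**Theorem 4.5.** *Let $L\ge L_0$. For $n\ge3$, every $\epsilon$-DP local protocol and every decoder satisfy*
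$$P_e\ge1-e^{-(1-2/n)\lambda}-O\Big(\frac{\lambda\ln L}{L}\Big).$$
*For $n=2$, they satisfy $P_e\ge\lambda/40$.*

*Proof.* The case $n=2$ is treated in Appendix E. Let $n\ge3$. We may assume $\lambda\le L$, since otherwise the bound is trivial. Let $\mathcal E$ be the event of correct decoding, and let $z=\mathbb E[G(\mathbf Y)\mid t]$.

Each summand of $G(\mathbf Y)$ lies in $[0,4\gamma^5]$ and, given $t$, is independent of all but at most seven summands. Hence $\mathrm{Var}(G(\mathbf Y)\mid t)\le28\gamma^5z\le\gamma^2z$. The Cauchy–Schwarz inequality for covariances gives
$$\mathbb E[Z\mathbb 1_{\mathcal E}\mid t]=\mathbb E[G(\mathbf Y)\mathbb 1_{\mathcal E}\mid t]\le sz+\gamma\sqrt{zs(1-s)}\le(1+\gamma)sz+\gamma(1-s).$$
We apply Lemmas 4.3 and 4.2, use $s\ln(1/s)\le1-s$ in the error terms, and average over $t$. Since $s\ln(1/s)$ is concave,
$$\mathbb E[Z;\mathcal E]\le P_c\ln(1/P_c)+O(\gamma)(P_e+\lambda). \tag{4}$$
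In the other direction, Lemma 4.4 gives
$$\mathbb E[Z;\mathcal E]\ge P_c\,\mu-\sqrt{\mathrm{Var}(Z)P_e}\ge P_c\,\mu-O(\gamma)(P_e+\lambda). \tag{5}$$

Suppose that $P_c>e^{-\mu}$. Then $P_e\le\mu\le\lambda$. Using $1-e^{-x}\le x$ with $x=\mu+\ln P_c$, and then (4) and (5), we obtain
$$P_c-e^{-\mu}\le P_c\,(\mu+\ln P_c)\le O(\gamma\lambda).$$
So $P_c\le e^{-\mu}+O(\gamma\lambda)$ in all cases. The lower bound on $\mu$ in Lemma 4.4 completes the proof. □

### 4.2 The Optimal Trade-off

Theorems 3.4 and 4.5 together answer the question of Section 1.

**Corollary 4.6.**

*(a) For all $n\ge2$ and $\epsilon\ge1$, $\ P_e^\star(n,\epsilon)=\Theta\big(\min\{1,n^2\epsilon e^{-\epsilon}\}\big)$.*

*(b) If $n\to\infty$ and $L\to\infty$, at any relative rate, then $P_e^\star(n,\epsilon)=(1+o(1))(1-e^{-\lambda})$.*

*(c) For every $c\in\mathbb R$,*
$$\lim_{n\to\infty}P_e^\star\big(n,\ 2\ln n+\ln\log_2n+c\big)=1-\exp(-e^{-c}).$$

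*Proof.* For bounded $\lambda$, part (b) is immediate from the two theorems. If $\lambda\to\infty$, we increase $\epsilon$ until $\lambda$ equals an arbitrarily large constant, and monotonicity gives $P_e^\star\to1$. Passing to subsequences proves (b) in general. Part (c) is the case $\lambda\to e^{-c}$.

For (a), let $\epsilon_1=2\max\{\ln n,L_1\}$, where $L_1\ge L_0$ is a large constant. For $\epsilon\ge\epsilon_1$ we have $L_1\le\epsilon/2\le L\le2\epsilon$, so $\lambda=\Theta(n^2\epsilon e^{-\epsilon})$. If also $\lambda\le1$, the theorems give $P_e^\star=\Theta(\lambda)$.

In the remaining cases, $n^2\epsilon e^{-\epsilon}$ is bounded below by a positive constant. Replace $\epsilon$ by the smallest $\epsilon'\ge\max\{\epsilon,\epsilon_1\}$ at which $\lambda\le1$. There, either $\lambda=1$ or $\epsilon'=\epsilon_1$, so $\lambda=\Theta(1)$. Monotonicity gives $P_e^\star(n,\epsilon)=\Theta(1)$. □

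### 4.3 One Message per User and a Trusted Curator

We close with the two benchmarks (proof in Appendix F).

**Proposition 4.7.** *(a) Among $\epsilon$-DP local protocols in which each user speaks at most once, possibly adaptively, the smallest error is $\Theta(\min\{1,n^{3/2}e^{-\epsilon/2}\})$.*

*(b) A curator who sees $\mathbf X$ can release an $\epsilon$-DP ranking with $P_e\le1-\exp(-n^2e^{-\epsilon})$.*

Part (a) covers every $\epsilon$-DP mechanism that adds independent noise to each value, however the noise is tuned.

**Example 4.8.** For two users, the optimal error is $\Theta(e^{-\epsilon/2})$ with one message each, $\Theta(\epsilon e^{-\epsilon})$ with interaction, and $O(e^{-\epsilon})$ with a curator.

**Example 4.9.** Let $n\to\infty$. At $e^\epsilon=n^2\sqrt{\ln n}$, a curator succeeds with probability tending to one, and every local protocol fails with probability tending to one.

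## 5 Conclusions

We determined the optimal error of ranking recovery under $\epsilon$-DP in the local model, up to constants for all $n$ and exactly for large $n$. Interaction lowers the required privacy budget from about $3\ln n$ to $2\ln n+\ln\ln n$, and no local protocol can lower it further. Exact recovery is therefore compatible only with a privacy guarantee that weakens as $n$ grows. Three questions remain open: (i) the exact leading constant for fixed $n$, where our bounds differ by a factor $1-2/n$ when $n\ge3$; (ii) the number of rounds needed to reach the optimum; and (iii) a converse for fully interactive protocols under Rényi DP of finite order.

## References

D. Alabi, B. Ghazi, R. Kumar, and P. Manurangsi. Private rank aggregation in central and local models. arXiv:2112.14652, 2021.

Anonymous. Ranking recovery under privacy considerations. Manuscript, n.d.

C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

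J. Feigenbaum, A. D. Jaggard, and M. Schapira. Approximate privacy: Foundations and quantification. arXiv:0910.5714, 2009.

M. Hay, L. Elagina, and G. Miklau. Differentially private rank aggregation. In *SDM*, 2017.

M. Jeong, A. Dytso, M. Cardone, and H. V. Poor. Recovering data permutations from noisy observations: The linear regime. *IEEE Journal on Selected Areas in Information Theory*, 1(3):854–869, 2020.

M. Jeong, A. Dytso, and M. Cardone. Retrieving data permutations from noisy observations: High and low noise asymptotics. In *ISIT*, 2021.

M. Joseph, J. Mao, S. Neel, and A. Roth. The role of interactivity in local differential privacy. In *FOCS*, 2019.

M. Joseph, J. Mao, and A. Roth. Exponential separations in local differential privacy. In *SODA*, 2020.

P. Kairouz, S. Oh, and P. Viswanath. Differentially private multi-party computation: Optimality of non-interactive randomized response. arXiv:1407.1546, 2014.

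F. Koufogiannis, S. Han, and G. J. Pappas. Gradual release of sensitive data under differential privacy. *Journal of Privacy and Confidentiality*, 7(2), 2016.

F. McSherry and K. Talwar. Mechanism design via differential privacy. In *FOCS*, 2007.

I. Mironov. Rényi differential privacy. In *CSF*, 2017.

M. Pan. Randomized response with gradual release of privacy budget. arXiv:2401.13952, 2024.

R. Pyke. Spacings. *Journal of the Royal Statistical Society, Series B*, 27(3):395–449, 1965.

F. Topsøe. Bounds for entropy and divergence for distributions over a two-element set. *Journal of Inequalities in Pure and Applied Mathematics*, 2(2), 2001.

V. A. Vaishampayan. Towards a converse for the nearest lattice point problem. arXiv:1711.04714, 2017.

S. L. Warner. Randomized response: A survey technique for eliminating evasive answer bias. *Journal of the American Statistical Association*, 60(309):63–69, 1965.

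## A Proof of Lemma 3.3

### A.1 Reserves and Forcing

Suppose that a user claims a cell of level $d$ with reserve $\theta$. Let $r$ be the number of earlier levels at which its cell had at least three claimants. These are the levels $0,\dots,r-1$.

The reserve was halved at each of these levels, and again each time the user led. The user led $\lfloor(d-r)/2\rfloor$ or $\lceil(d-r)/2\rceil$ times. Following the leader into the same half costs $2\kappa$. Since the roles alternate, these losses amount to at most $2\kappa(1+\frac12+\cdots)=4\kappa$ after the later halvings. Therefore
$$\theta\le2^{m-\lfloor(d+r)/2\rfloor}\kappa,\qquad\text{and}\qquad\theta\ge\big(2^{m-\lceil(d+r)/2\rceil}-4\big)\kappa\ \text{ if the cell is shared}. \tag{6}$$
In particular $\theta\le\bar\theta_d:=2^{m-\lfloor d/2\rfloor}\kappa$. Since $\theta\ge2\kappa$, only levels $d<2m$ occur.

By Lemma 3.2(b), the Phase 1 board evolves with transition probabilities $(F(S_c)+\theta_c)/(F(S)+\theta)$. To *force* user $j$ to a cell $C_j$ means to modify this process so that, up to the level of $C_j$, user $j$ always names the cell containing $C_j$. Let $\Pr'$ be the law of the board when some users are forced. For any board $t$ on which each forced user $j$ claims $C_j$, with reserve $\vartheta_j$ at that time, the removed transition probabilities telescope:
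$$\Pr(t)={\Pr}'(t)\prod_{j\text{ forced}}\frac{F(C_j)+\vartheta_j}{1+\theta_0}. \tag{7}$$

### A.2 Probability of Aborting

By (6), an abort requires a shared cell with $d+r\ge2m-5$. Along the ancestors of this cell, $d+r$ starts at $0$ and grows by $1$ or $2$ per level. So some cell $S$ with $d+r\in\{2m-5,2m-4\}$ is claimed by two users $i,j$. By (6), their reserves are then at most $8\kappa$. If $r\ge1$, a third user $l$ claimed the level-$(r-1)$ ancestor of $S$, with reserve $\theta_0\ell_{r-1}$.

Fix $d,r,S,i,j,l$ and force these users. By (7), this event has probability at most $(M\ell_d+8\kappa)^2$, multiplied by $(M+1)\ell_{r-1}$ if $r\ge1$. Summing over the users and the $1/\ell_d$ cells gives
$$O\big(n^22^{-r}(\ell_d+\kappa^2/\ell_d)\big).$$
By (2), $\ell_d=\Theta(2^r\kappa/\sqrt L)$. Since $r\le m$,
$$\Pr(\mathrm{abort})\le O(n^2\kappa)\sum_{r=0}^m\big(L^{-1/2}+4^{-r}L^{1/2}\big)=O(R).$$

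### A.3 The Two Moments

For a cell $S$ of level $0$, forcing $i$ to $S$ gives $\mathbb E[y_i;S_i=S]\le2\kappa$. Level $0$ thus contributes at most $2n^2\kappa$ to either moment.

Let $S$ have level $d\ge1$, and let $S'$ be the other half of its parent. If $i$ stops in $S$, then some $j\ne i$ claims $S'$. Forcing $i$ to $S$ and $j$ to $S'$, and summing over $j$, gives
$$\mathbb E[y_i;S_i=S]\le\kappa^{(d)}(n-1)\big(F(S')+\bar\theta_d\big), \tag{8}$$
where $\kappa^{(d)}=\kappa$ for $d\ge\log_2L$ and $\kappa^{(d)}=2\kappa$ otherwise. At each level $\sum_SF(S')=1$. Also, $\sum_{d<2m}n2^d\bar\theta_d=O(4^mn\kappa)=O(\sqrt L)$. Hence
$$\mathbb E\sum_iy_i\le n(n-1)\kappa\,(2m+\log_2L)+O(R)=\lambda+O(R),$$
where we used (2) and $\kappa=e^{-\epsilon}(1+O(2^{-L}))$.

For the second moment, we multiply (8) by $\min\{1,2\kappa/F(S)\}$, which bounds $y_i$ when $S_i=S$. The terms with $\bar\theta_d$ again contribute $O(R)$. For the others, we use
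$$F(S')\min\{1,2\kappa/F(S)\}\le|F(S')-F(S)|+2\kappa.$$
It suffices to show that the right side sums to $O(\sqrt L)$ over all cells of levels $1\le d<2m$.

The term $2\kappa$ sums to $O(4^mn\kappa)=O(\sqrt L)$. Let $f_d$ be obtained by averaging $f$ over each level-$d$ cell. At level $d$ we have $\sum_S|F(S')-F(S)|=2\|f_d-f_{d-1}\|_1$. These differences are orthogonal in $L^2[0,1]$, so
$$\sum_{1\le d<2m}\|f_d-f_{d-1}\|_1\le\sqrt{2m}\,\|f\|_2=O(\sqrt L).\qquad\square$$

## B Proof of Lemma 4.1

Let $\xi_i$ consist of $X_i$ and the private randomness of user $i$. Initially the $\xi_i$ are independent given the board. Each message is a function of the board and a single $\xi_i$, so conditioning on it preserves this independence.

Applying Definition 2.2 $n$ times shows that the law of $T$ given any $\mathbf x$ is equivalent to the marginal law of $T$. Let $k(t\mid\mathbf x)$ be a jointly measurable density with respect to the latter. Since the prior is uniform, $k(t\mid\cdot)$ is the posterior density, so it has the form $\prod_ip_i(x_i)$.

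For each adjacent pair, $k(t\mid\mathbf x)\le e^\epsilon k(t\mid\tilde{\mathbf x})$ for almost every $t$. By Fubini's theorem, for almost every $t$ we have $p_i(u)\le e^\epsilon p_i(u')$ for almost every $(u,u')$. Take $\eta_i=\operatorname{ess\,inf}p_i$. □

## C Proof of Lemma 4.3

### C.1 A Single Pair

**Lemma C.1.** *Let $Y,Y'$ be independent, with densities at most $e^\epsilon\eta$ and $e^\epsilon\eta'$, and let $\Pr(Y>Y')\le\gamma^4$. Then there is a $\tau$ such that, with $a=\Pr(\tau-\rho\le Y\le\tau)$ and $b=\Pr(\tau\le Y'\le\tau+\rho)$,*
$$g^\circ:=\mathbb E[g(Y'-Y);\,Y\le\tau\le Y']\le2\sqrt{\eta a\,\eta'b},\qquad\mathbb E[g(Y'-Y)]\le g^\circ+\gamma(\eta+\eta').$$

*Proof.* By continuity, choose $\tau$ with $\Pr(Y>\tau)=\Pr(Y'<\tau)$. The product of these probabilities is at most $\Pr(Y>Y')$, so each is at most $\gamma^2$. Hence
$$\mathbb E[g(Y'-Y);Y>\tau]\le\gamma^2e^\epsilon\eta'J\le\gamma\eta'.$$
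In the same way, the event $Y'<\tau$ contributes at most $\gamma\eta$. This proves the second inequality.

Only $u=\tau-Y$ and $v=Y'-\tau$ in $[0,\rho]$ contribute to $g^\circ$. On this range they have masses $a,b$ and densities at most $h=e^\epsilon\eta$ and $h'=e^\epsilon\eta'$. Since $1/(u+v)$ decreases in each variable, its integral is largest when the masses fill $[0,\alpha]$ and $[0,\beta]$, where $\alpha=a/h$ and $\beta=b/h'$. Thus
$$g^\circ\le\frac{e^{-\epsilon}hh'}{\ln2}\int_0^\alpha\!\!\int_0^\beta\frac{\mathrm dv\,\mathrm du}{u+v}=e^{-\epsilon}hh'(\alpha+\beta)\,H_2\Big(\frac\alpha{\alpha+\beta}\Big),$$
where $H_2$ is the binary entropy in bits. Topsøe (2001) proved that $H_2(p)\le(4p(1-p))^{1/\ln4}$, and this is at most $2\sqrt{p(1-p)}$. Therefore $g^\circ\le2e^{-\epsilon}hh'\sqrt{\alpha\beta}=2\sqrt{\eta a\eta'b}$. □

### C.2 Summing over the Pairs

A user can belong to two adjacent pairs, and we must avoid charging it twice. The function
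$$W=\sum_{i\ne j}g(X_j-X_i)\Big(\gamma+2\gamma^{-2}\sum_{l\notin\{i,j\}}\mathbb 1_{\{|X_l-X_i|\le4\rho\}}\Big)$$
will absorb the exceptions. It is symmetric, so it has the same value at $\mathbf X$ and at $\mathbf Y$. By (3),
$$\mathbb E[W]\le n(n-1)J(\gamma+16\gamma^{-2}n\rho)\le17\gamma\lambda.$$

From now on everything is conditional on $t$. Let $\bar y_k=\mathbb E[Y_k]$, with $\bar y_0=0$ and $\bar y_{n+1}=1$, and let $q_0=q_n=0$. Put
$$g_k=\mathbb E[g(Y_{k+1}-Y_k)],\qquad w_k=1-\bar y_{k+2}+\bar y_{k-1},\qquad v_i=1-\bar y_{i+1}+\bar y_{i-1}.$$
By independence, $\mathbb E[G(\mathbf Y)]=\sum_kw_kg_k$, and $0\le w_k\le2$.

Call $k\in[1:n-1]$ *regular* if $w_k>\gamma$ and $\max\{q_{k-1},q_k,q_{k+1}\}\le\gamma^4$.

**Step 1: indices that are not regular.** Those with $w_k\le\gamma$ contribute at most $\gamma\sum_kg_k$, which is covered by the first term of $W$. For the others, $w_kg_k\le4\gamma^5\le4\gamma(q_{k-1}+q_k+q_{k+1})$. They contribute at most $12\gamma Q$.

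**Step 2: a lower bound on $Q$.** Let $\mathcal I$ be the union of the sets $\{k,k+1\}$ over regular $k$, and let $\Lambda=\sum_{i\in\mathcal I}\eta_iv_i$. We show that
$$\Lambda\le Q/(1-4\gamma^2). \tag{9}$$
Since $\bar y_j-\bar y_{j+1}\le q_j$ for all $j\in[0:n]$, we have $w_k\le v_k+q_{k+1}$ and $w_k\le v_{k+1}+q_{k-1}$. For regular $k$ and $i\in\{k,k+1\}$, it follows that
$$v_i\ge(1-\gamma^3)w_k\ge\gamma/2. \tag{10}$$
From $p_i\ge\eta_i$ we get $q_i\ge\eta_i(1-\bar y_{i+1})$ and $q_{i-1}\ge\eta_i\bar y_{i-1}$. So $\eta_iv_i\le q_{i-1}+q_i$, and (10) gives $\eta_i\le4\gamma^3$ for $i\in\mathcal I$.

Let $\tilde\eta_i=\eta_i\mathbb 1_{\{i\in\mathcal I\}}$. Integrating $(p_k(x)-\tilde\eta_k)(p_{k+1}(x')-\tilde\eta_{k+1})\ge0$ over $x>x'$ gives
$$q_k\ge\tilde\eta_k(1-\bar y_{k+1})+\tilde\eta_{k+1}\bar y_k-\tfrac12\tilde\eta_k\tilde\eta_{k+1}.$$
Summed over $k$, the linear terms equal $\Lambda$. Moreover, $\frac12\tilde\eta_k\tilde\eta_{k+1}\le2\gamma^3\tilde\eta_k\le4\gamma^2\tilde\eta_kv_k$. This proves (9).

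**Step 3: regular indices.** Apply Lemma C.1 to $(Y_k,Y_{k+1})$, and denote the resulting quantities by $\tau_k,a_k,b_{k+1},g_k^\circ$. By (10),
$$\sum_{k\text{ regular}}w_k\,\gamma(\eta_k+\eta_{k+1})\le O(\gamma)\Lambda.$$
We may therefore replace $g_k$ by $g_k^\circ$ at a cost of $O(\gamma)\Lambda$. At the same cost we may discard all $k$ with $a_kb_{k+1}\le\gamma^2$, since for them $g^\circ_k\le\gamma(\eta_k+\eta_{k+1})$. Call the remaining regular indices *heavy*. They satisfy $a_k>\gamma^2$ and $b_{k+1}>\gamma^2$.

Call a heavy index $k$ *crowded* if some $k'\in\{k-1,k+1\}$ is heavy and $|\tau_k-\tau_{k'}|\le2\rho$. In that case let $l=k-1$ if $k'=k-1$, and let $l=k+2$ otherwise. With probability greater than $\gamma^2$, and independently of $(Y_k,Y_{k+1})$, the value $Y_l$ is within $3\rho$ of $\tau_k$. The values of $Y_k$ that contribute to $g_k^\circ$ are within $\rho$ of $\tau_k$. Hence
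$$w_kg_k^\circ\le2\gamma^{-2}\,\mathbb E\big[g(Y_{k+1}-Y_k);\ |Y_l-Y_k|\le4\rho\big].$$
So the crowded indices are covered by the second term of $W$.

Finally, if $k$ is heavy and not crowded, then Lemma C.1, the AM–GM inequality and (10) give
$$w_kg_k^\circ\le\frac{\eta_kv_ka_k+\eta_{k+1}v_{k+1}b_{k+1}}{1-\gamma^3}.$$
If both $i-1$ and $i$ are such indices, then $[\tau_{i-1},\tau_{i-1}+\rho]$ and $[\tau_i-\rho,\tau_i]$ are disjoint, so $a_i+b_i\le1$. These indices therefore contribute at most $\Lambda/(1-\gamma^3)$.

Adding all contributions gives $\mathbb E[G(\mathbf Y)]\le12\gamma Q+(1+O(\gamma))\Lambda+\mathbb E[W]$, and (9) finishes the proof. □

## D Proof of Lemma 4.4

The $n+1$ spacings of $n$ uniform points are exchangeable and sum to one. Each has density $n(1-u)^{n-1}$, and each pair has density $n(n-1)(1-u-v)^{n-2}$ (Pyke, 1965).

The weight in the $k$-th summand of $Z$ is a sum of $n-2$ spacings other than $X_{k+1:n}-X_{k:n}$. Given that this spacing equals $u$, the weight has mean $(1-u)(n-2)/n$. Thus
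$$\mu=(n-1)(n-2)\int g(u)(1-u)^n\,\mathrm du.$$
On the support of $g$ we have $1-\gamma^3\le(1-u)^n\le1$. The bounds on $\mu$ now follow from (3).

The weights in $Z$ are at most one, so $\mathbb E[Z^2]\le2\gamma^5\lambda+n(n-1)^2(n-2)J^2$. Subtracting $\mu^2\ge(1-2\gamma^3)(n-1)^2(n-2)^2J^2$ gives
$$\mathrm{Var}(Z)\le2\gamma^5\lambda+\lambda^2(2/n+2\gamma^3).$$
Since $\lambda/n\le L2^{-L}\le\gamma^2$ and $\gamma\lambda\le1$, this is $O(\gamma^2\lambda)$. □

## E Proof of Theorem 4.5 for $n=2$

Let $K=[\frac14,\frac34]$, and replace $G$ by $G(x_1,x_2)=g(x_2-x_1)\mathbb 1_{\{x_1,x_2\in K\}}$. Then
$$\mathbb E[Z]=2\int g(u)\big(\tfrac12-u\big)\,\mathrm du\ge(1-2\rho)J.$$

Given $t$, let $c_i=\Pr(Y_i\in K\mid t)>0$. The conditional probability of error is $q_1$. The events $\{Y_1>\frac34,Y_2\in K\}$ and $\{Y_1\in K,Y_2<\frac14\}$ show that $\eta_1c_2\le4q_1$ and $\eta_2c_1\le4q_1$.

If $q_1\le\gamma^4c_1c_2$, then Lemma C.1 applies to $Y_1,Y_2$ conditioned to lie in $K$, with parameters $\eta_1/c_1$ and $\eta_2/c_2$. It gives
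$$\mathbb E[G(\mathbf Y)\mid t]\le c_1c_2(1+\gamma)\Big(\frac{\eta_1}{c_1}+\frac{\eta_2}{c_2}\Big)\le16q_1.$$
Otherwise, $\mathbb E[G(\mathbf Y)\mid t]\le2\gamma^5c_1c_2\le q_1$.

Since $Z\le1$, and $Z=G(\mathbf Y)$ when the decoder is correct, we get $\mathbb E[Z]\le17P_e$. As $\lambda=2e^{-\epsilon}L$, (3) yields $P_e\ge\lambda/40$ for $L\ge L_0$. □

## F Proof of Proposition 4.7

**(a)** Randomized response on $N$ equal intervals has error at most $n^2/N+nNe^{-\epsilon}$. Taking $N=\lceil\sqrt{ne^\epsilon}\rceil$ gives the upper bound.

For the lower bound, we may assume that every user speaks. Let $t$ be the board after $k=\lceil n/2\rceil$ *early* users have spoken. Give the decoder $t$ and the exact values of the remaining, *late*, users. From these it can simulate the rest of the protocol. Given $t$, all values are independent, the late ones are uniform, and Lemma 4.1 applies. Let $\Lambda$ be the sum of $\eta_i$ over the early users. We bound the conditional error in two ways.

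With probability $\frac12$, a fixed late value lies in $[\frac14,\frac34]$. Each early user is then on the wrong side of it with probability at least $\eta_i/4$, independently. So the error is at least $\frac12(1-e^{-\Lambda/4})$.

Next, the interval between the two posterior tertiles of early user $i$ has length at least $e^{-\epsilon}/(3\eta_i)$. If two of these intervals meet, both orders of that pair have probability at least $\frac19$. Otherwise their union has length at least $k^2e^{-\epsilon}/(3\Lambda)$, and a late value in this union causes an error with probability at least $\frac13$. In both cases the error is at least
$$\tfrac19\Big(1-\exp\big(-(n-k)k^2e^{-\epsilon}/(3\Lambda)\big)\Big).$$

The product of the exponents in the two bounds is $\Theta(n^3e^{-\epsilon})$. One of them is therefore at least a constant multiple of $n^{3/2}e^{-\epsilon/2}$ in absolute value.

**(b)** Let $D(\sigma,\pi)$ be the Ulam distance, the least number of times an index must be removed and reinserted to turn $\pi$ into $\sigma$. Following McSherry and Talwar (2007), output $\sigma$ with probability proportional to $e^{-\epsilon D(\sigma,\pi_{\mathbf x})}$. By symmetry, the normalizing constant does not depend on $\mathbf x$. Changing one value changes $D$ by at most one, so the mechanism is $\epsilon$-DP.

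A permutation at distance $k$ is determined by a set of $k$ indices and their new positions, so there are at most $n^{2k}/k!$ of them. The normalizing constant is thus at most $\exp(n^2e^{-\epsilon})$, and $P_c$ is its reciprocal. □
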